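# The Price of Being Informed: Tight Bounds for Client-Dependent Rollback in Federated Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Unlearning (FU) removes a departing client from a jointly trained model. The method SIFU of Fraboni et al. (2024) is *informed*: it reads from the client's own updates the last round $T$, out of $N$, that may be kept, perturbs that checkpoint, and retrains. Its guarantee treats $T$ as given, although $T$ is a function of the data to be forgotten. We ask what it costs to forget $T$ as well. We first show that the released model can reveal $T$, even for quadratic losses. We then determine the smallest overhead, relative to $N-T$ rounds, of any accurate first-order scheme that is $(\varepsilon,\delta)$-certified against a reference independent of the departing client. For convex losses there is no overhead. For smooth non-convex losses and small $\delta$, if the server may inject noise at $J$ training rounds, the optimal overhead factor is
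$$\Theta\big(1+(e^{-2\varepsilon}N)^{1/(J+2)}\big).$$
At constant $\varepsilon$, unmodified FedAvg therefore pays $\Theta(\sqrt N)$, and $\Theta(\log N)$ noisy rounds are necessary and sufficient for constant overhead. The matching algorithm handles sequential requests and stores $O(\log N)$ checkpoints in total.

## 1 Introduction

Data protection law allows individuals to withdraw their data, including from the models trained on it. Machine Unlearning (MU) looks for ways to honour such a request at a lower cost than retraining (Cao and Yang, 2015; Ginart et al., 2019). A certified method must return a model that is statistically close to one produced without the withdrawn data.

In Federated Learning the unit of withdrawal is a client, and the main cost is the number of communication rounds. Clients can have very different effects on the global model, so the work of removing a client should ideally depend on what it contributed. Informed Federated Unlearning (IFU) and its sequential version SIFU (Fraboni et al., 2024) achieve this for FedAvg (McMahan et al., 2017). The server tracks a bound on each client's influence. On a request, it rolls back to the last round $T$ at which this bound was small, adds Gaussian noise, and resumes training without the client.

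The noise hides the client's effect on the checkpoint of round $T$. It does not hide the choice of $T$. The certificate compares the output with a client-free run perturbed *at the same round*, and that run cannot be described without the client's data. This raises a question: **can a rollback be informed by a client without informing on it, and at what price?**

We answer this question up to absolute constants.

- IFU can disclose its index almost perfectly, however long it retrains (Theorem 1). For convex losses, moving the noise repairs this at no cost (Theorem 2).
- For non-convex losses we introduce **Masked Informed Federated Unlearning (MIFU)**. With $J$ noisy training rounds, it costs $O(1+(e^{-2\varepsilon}N)^{1/(J+2)})$ times as much as IFU, and its reference depends only on the remaining clients (Theorem 3).
- No accurate first-order scheme has a smaller order of overhead, whether or not it is based on rollback (Theorems 4 and 5). For unmodified FedAvg and each depth $k$, a scheme faces a dilemma. Either it sometimes spends $k$ rounds on a client that changed nothing, or it often retrains almost from scratch for a client that IFU removes in $k+O(\log N)$ rounds.

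Section 2 gives the setting and reviews earlier work. Section 3 exhibits the leak, defines the price, and settles the convex case. Section 4 presents MIFU, and Section 5 the lower bounds. The longer proofs are in the appendices.

## 2 Background and Related Work

### 2.1 Machine Unlearning

We write $P\approx_{\varepsilon,\delta}Q$ when $P(S)\le e^\varepsilon Q(S)+\delta$ and $Q(S)\le e^\varepsilon P(S)+\delta$ for every event $S$.

**Definition 1.** A scheme is *$(\varepsilon,\delta)$-certified* if, for every choice of the remaining clients' losses, there is a law $Q$ such that the law $P$ of the released model satisfies $P\approx_{\varepsilon,\delta}Q$, whatever the losses of the departing clients.

This is the definition of Koloskova et al. (2025), applied to clients. It is implied by the usual definitions, in which $Q$ comes from retraining or from an empty request (Sekhari et al., 2021).

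**MU with worst-case calibration.** Descent-to-Delete (Neel et al., 2021) fine-tunes and perturbs, under convexity. Rewind-to-Delete (Mu and Klabjan, 2025) covers smooth non-convex losses and noiseless training, with a rollback depth set by worst-case gradient bounds. Neither becomes cheaper when the removed data had little influence.

**MU with per-instance calibration.** Sepahvand et al. (2025) bound the unlearning time of individual points. Benarroch et al. (2026) calibrate the noise to the removed point, and note that the noise level lies outside their certificate. Heinzler et al. (2026) point out that calibration on the removed data does not give the standard guarantee, and calibrate on the retained data instead. The underlying difficulty is the classical one with local sensitivity (Nissim et al., 2007). Kaplan et al. (2026) prove that a related notion of forgetting rules out instance-adaptive error for counting distinct elements.

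**MU with noise at every step.** If every training step is noisy, a method can adapt to the removed data and keep a fixed reference. The coupling of Ullah et al. (2021) does this, and the individual privacy filters of Feldman and Zrnic (2021) are in the same spirit. Our question concerns training with little or no noise.

### 2.2 Federated Optimization and FedAvg

Client $i\in I$ has a dataset $D_i$ and a $\beta$-smooth loss $f_i$ on $\mathbb R^d$. In round $s$, it takes $K$ full gradient steps of size $\eta$ from $\theta^s$ and returns $\theta_i^{s+1}$. The server computes
$$\theta^{s+1}=F_I(\theta^s):=\sum_{i\in I}\frac{|D_i|}{|D_I|}\,\theta_i^{s+1},\qquad |D_I|=\sum_{i\in I}|D_i|.$$
Training lasts $N$ rounds and starts from a fixed $\theta^0$. The map $F_I$ is $B^K$-Lipschitz with $B=1+\eta\beta$. If the losses are convex and $\eta\le2/\beta$, one may take $B=1$ (Hardt et al., 2016).

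We also let the server fix in advance a set $E\subseteq\{1,\dots,N\}$ of at most $J$ *noisy rounds*. For $n\in E$, it adds an independent $\mathcal N(0,\sigma^2\mathrm{Id})$ vector to $\theta^n$. Unmodified FedAvg is the case $J=0$.

### 2.3 Federated Unlearning

For a departing client $c$, Fraboni et al. (2024) define
$$\Delta_c(\theta)=\|F_I(\theta)-F_{I\setminus\{c\}}(\theta)\|,\qquad \Psi(n,c)=\sum_{s<n}B^{(n-s-1)K}\Delta_c(\theta^s).$$
For $E=\emptyset$, they prove that the distance $\alpha(n,c)$ between the $n$-th iterates with and without $c$ is at most $\Psi(n,c)$. Their unlearning index is
$$T=\max\{n\le N:\Psi(n,c)\le\Psi^*\},\qquad \Psi^*=\frac{\varepsilon_0\,\sigma}{\sqrt{2\ln(1.25/\delta)}}.\tag{1}$$
For $\varepsilon_0\in(0,1)$, two Gaussians with covariance $\sigma^2\mathrm{Id}$ and means within $\Psi^*$ are $\approx_{\varepsilon_0,\delta}$ (Dwork and Roth, 2014, Theorem A.1). IFU perturbs $\theta^T$ and retrains without $c$. We charge it the $N-T$ rounds that complete the training schedule.

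Let $Q_t$ be the law of $\theta^N$ when training is run on the remaining clients only, with one additional $\mathcal N(0,\sigma^2\mathrm{Id})$ vector added to $\theta^t$. For $E=\emptyset$, IFU guarantees $P\approx_{\varepsilon_0,\delta}Q_T$. This statement is correct, but $Q_T$ depends on the departing client. Table 1 compares the methods above.

**Table 1.** Scope of related methods.

| Method | Non-convex | Adapts to removed data | Reference independent of removed data | Noisy training rounds |
|---|:-:|:-:|:-:|:-:|
| Neel et al. (2021) | | | ✓ | output only |
| Mu and Klabjan (2025) | ✓ | | ✓ | output only |
| Ullah et al. (2021), noisy SGD | ✓ | ✓ | ✓ | $N$ |
| Benarroch et al. (2026) | | ✓ | | $0$ or $N$ |
| Fraboni et al. (2024) | ✓ | ✓ | | $0$ |
| **MIFU** | ✓ | ✓ | ✓ | any $J\ge0$ |

Except in Theorem 1, we assume
$$N\ge64,\qquad \varepsilon_0<1,\qquad \varepsilon\ge\varepsilon_0,\qquad \delta\le e^{-\varepsilon}/20,\qquad \Psi^*\ge\sigma/N.\tag{2}$$

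## 3 Informed Rollback of a Single Client

### 3.1 Reading the Index from the Model

**Theorem 1.** Let $E=\emptyset$, $\eta\in(0,1)$ and $\lambda=(1-\eta)^K$. Consider $M\ge2$ clients of equal weight on $\mathbb R^2$, with $\theta^0=(\sigma\lambda^{-N},0)$. The remaining clients have loss $\frac12\|\theta\|^2$, and the departing one has loss $\frac12\|\theta-m\|^2$ for some $m\in\mathbb R^2$. Whatever rule sets the number of retraining rounds, IFU can be $(\varepsilon,\delta)$-certified on this family only if
$$e^\varepsilon\ge\tfrac14(1-2\delta)\,\lambda^{-N/2}.$$

*Proof.* See Appendix A. ∎

### 3.2 The Price of Being Informed

A *scheme* first chooses $E$. On a request, it receives the whole training transcript: all global models, local updates, loss values and noise vectors. It then runs further rounds. In each, it broadcasts one point of its choice and receives each client's update and loss value at that point. Server computation is unrestricted. Our lower bounds allow the departing client to keep answering, whereas our algorithms never contact it.

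A constant output is certified, so some accuracy must be required. We ask that the scheme succeed whenever FedAvg tolerates one perturbation at any round.

**Definition 2.** Let $f$ be the weighted average loss of the remaining clients. A scheme is *accurate* if, for all losses and every level $\ell$,
$$\max_{0\le t\le N}Q_t(f>\ell)\le N^{-2}\quad\Longrightarrow\quad P(f>\ell)\le 0.1 .$$

IFU is accurate, because $P(f>\ell)\le e^{\varepsilon_0}N^{-2}+\delta\le0.1$.

**Definition 3.** The *price* of a scheme is the least $C\ge1$ such that, for all admissible losses and a single departing client,
$$\mathbb E[\text{rounds used}]\le C\;\mathbb E[\max\{1,N-T\}].$$

### 3.3 Convex Losses Carry No Price

Under convexity it suffices to add the noise after retraining, which is where Rewind-to-Delete places it.

**Theorem 2.** Let the losses be convex, $\eta\le2/\beta$, $B=1$ and $E=\emptyset$. Run $N-T$ rounds without $c$ from $\theta^T$, and then add $\mathcal N(0,\sigma^2\mathrm{Id})$. This scheme is $(\varepsilon_0,\delta)$-certified, is accurate, and has price $1$.

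*Proof.* The map $F=F_{I\setminus\{c\}}$ is non-expansive, so
$$\|F^{N-T}(\theta^T)-F^N(\theta^0)\|\le\alpha(T,c)\le\Psi^*.$$
Hence $P\approx_{\varepsilon_0,\delta}Q_N$, and $Q_N$ does not depend on $c$. Accuracy follows as for IFU. ∎

Without convexity, retraining can amplify the client's residual influence before the noise arrives. The noise must then come early, and its timing may remain visible in the output.

## 4 Sequential FU with MIFU

MIFU combines two devices. Noisy rounds are placed at geometrically decreasing distances from the end of training, and serve as restart points common to all clients. After the last of them, the round of one extra perturbation is chosen by a biased form of randomized response (Warner, 1965).

**Noisy rounds.** Set $\varepsilon_1=\varepsilon-\varepsilon_0$ and
$$R=\max\big\{4,\,(e^{-2\varepsilon_1}N)^{1/(J+2)}\big\},\qquad t_j=N-\lfloor N/R^j\rfloor\quad(0\le j\le J).\tag{3}$$
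If some $t_j$ equals $N$, lower $J$ to the first such $j$, keeping $R$ unchanged. Let $E=\{t_1,\dots,t_J\}$, $t_{J+1}=N$ and $H=N-t_J$. Then $H\le R^2e^{2\varepsilon_1}$.

**Sensitivity.** Let $W_1,W_2,\dots$ be a fixed sequence of requests, and let $I_u\neq\emptyset$ be the set of clients remaining after request $u$. The server maintains a history $\theta^0,\dots,\theta^N$, in which round $s$ was computed by a set $I^s$ of clients. At request $u$, put
$$\Delta^s=\sum_{c\in I^s\setminus I_u}\frac{|D_c|}{|D_{I_u}|}\,\big\|\theta_c^{s+1}-F_{I^s}(\theta^s)\big\|,\qquad \psi_j(n)=\sum_{t_j\le s<n}B^{(n-s-1)K}\Delta^s,$$
$$\Phi(n)=\Big(\sum_{j=0}^J\psi_j\big(\min\{n,t_{j+1}\}\big)^2\Big)^{1/2}.\tag{4}$$
The function $\Phi$ is nondecreasing because $B\ge1$. For a first request $W_1=\{c\}$, we have $\Delta^s=\Delta_c(\theta^s)$ and $\Phi(n)\le\Psi(n,c)$.

**Depth of the extra perturbation.** A depth that is too small forces the server to recompute the last $H$ rounds. The following lemma balances this risk against the cost of going too deep.

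**Lemma 1.** Let $R\ge4$, and let $H\le R^2e^{2\varepsilon_1}$ be a nonnegative integer. There are explicit distributions $\pi,\kappa_0,\kappa_1,\dots$ on $\{0,\dots,H\}$, with a common support of size $O(\log(H+2))$, such that for every $k\ge0$,
$$e^{-\varepsilon_1}\pi\le\kappa_k\le e^{\varepsilon_1}\pi,\qquad \mathbb E_{D\sim\kappa_k}\big[D+H\,\mathbf 1\{D<k\}\big]\le8R\max\{1,k\}.$$

*Proof.* See Appendix B. ∎

> **Algorithm 1: MIFU**
>
> *Learning.* Run FedAvg for $N$ rounds, with noise at rounds $t_1,\dots,t_J$.
>
> *Unlearning request $u$.*
> 1. Compute $T_u=\max\{n\le N:\Phi(n)\le\Psi^*\}$ and $k=N-T_u$.
> 2. Draw $D\sim\kappa_k$ and set $t=N-D$.
> 3. If $t>T_u$, take the largest $j\le J$ with $t_j\le T_u$. Keep the history up to $\theta^{t_j}$, including its noise. Recompute the rest with the clients $I_u$, using fresh noise at $t_{j+1},\dots,t_J$.
> 4. Add fresh noise $\mathcal N(0,\sigma^2\mathrm{Id})$ to a copy of $\theta^t$, run $D$ rounds with $I_u$, and release the result. This step does not change the history.

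The server stores one scalar per client and round. It needs the models only at the rounds $t_j$ and at the possible values of $t$. This makes $O(\log N)$ checkpoints in total, where SIFU keeps one per client.

**Theorem 3.** For $\beta$-smooth losses and every request $u$, the following hold.

1. The released model is $(\varepsilon,\delta)$-certified for all clients of $W_1\cup\dots\cup W_u$ jointly. The reference is $Q=\sum_D\pi(D)\,Q_{N-D}$, computed from $I_u$ alone.
2. The scheme is accurate.
3. Given the history, the request uses at most $8R\max\{1,N-T_u\}$ rounds in expectation.

In particular, the price of MIFU is at most $8R$.

*Proof.* See Appendix C. ∎

If an empty request is answered by drawing $D$ from $\pi$, then $Q$ is the output of the same pipeline trained on $I_u$. MIFU therefore also meets the definition of Sekhari et al. (2021).

## 5 Lower Bounds

Throughout this section, $K=1$, $\eta=1/\beta$, and there are $M\ge2$ clients of equal weight. The non-convex value of $B$ is then $2$. We allow the index (1) to be computed with any $B\in[1,2]$. Let $L=\lceil10\log_2N\rceil$.

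Call a client *idle* if its loss equals that of every other client. Such a client has no effect on training, and its index is $N$.

**Theorem 4.** Let $a,n_0$ be integers with $0\le a<n_0$ and $b:=n_0+2L\le N-1$. Consider an accurate $(\varepsilon,\delta)$-certified scheme with no noisy round strictly between $a$ and $b$. There is a nonnegative $\beta$-smooth loss on $\mathbb R^4$, held by all remaining clients, for which at least one of the following holds.

1. Some departing client with a $\beta$-smooth loss has index $T=n_0$ with probability at least $1-N^{-2}$. Yet its removal takes at least $N-a-2L-2$ rounds with probability at least $\frac12-\frac2N$.
2. Removing an idle client takes at least $N-b-1$ rounds with probability at least $\frac14e^{-2\varepsilon}-\frac2N$.

*Proof.* See Appendix D. ∎

The hard loss has two wells at hidden locations. Unperturbed training ends in the first. A perturbation between rounds $a+1$ and $n_0+L$ sends it to the second. The client of item 1 stops training from discovering the first well, so finding that well requires revisiting almost every round after $a$. The second well can be found in about $N-b$ rounds. However, a scheme that uses it for this client must sometimes use it for the idle client too, or the choice of well identifies who left.

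**Theorem 5.** Assume (2) and $N\ge2^{20}$, and let $R_*=(e^{-2\varepsilon}N)^{1/(J+2)}$. Let $C^*$ be the infimum of the price over accurate $(\varepsilon,\delta)$-certified schemes for $\beta$-smooth losses with at most $J$ noisy rounds. Then, for every $J\ge0$,
$$\max\Big\{1,\frac{R_*}{16}-4\Big\}\le C^*\le22R_*+32 .$$

*Proof.* See Appendix E. ∎

**The choice $B=1$.** Fraboni et al. (2024) use $B=1$ for neural networks, having observed that $\alpha\le\Psi$ still holds in their experiments. This property does not lower the price. For $E=\emptyset$, our hard instances satisfy $\alpha(n,c)\le\Psi(n,c)$ at every round even with $B=1$ (Appendix D.3). Conversely, for $J=0$ and one departing client, the proof of Theorem 3 uses smoothness only through this inequality. The price on the class of instances that satisfy it is therefore also $\Theta(1+e^{-\varepsilon}\sqrt N)$.

## 6 Conclusions

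The rollback index of an informed method is part of what has to be forgotten. Hiding it is free for convex losses. For non-convex losses it costs a factor $\Theta(1+(e^{-2\varepsilon}N)^{1/(J+2)})$, which MIFU attains. A logarithmic number of noisy training rounds thus recovers the efficiency of informed rollback, up to a constant, under the standard certificate.

Our certificates concern each released model separately, for requests fixed in advance. They do not cover the server's state or an observer who times the procedure. Local steps are full-batch. The lower bounds are worst-case statements for one local step and one broadcast point per round, and we make no empirical claim about the size of the leak in neural networks.

## A The Index Leaks, Proof of Theorem 1

Here $\Delta_c\equiv(1-\lambda)\|m\|/M$. So $T=N$ if $m=0$, and $T=0$ if $\|m\|>M\Psi^*/(1-\lambda)$. Call the two output laws $P$ and $P'$.

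Let $s=\lambda^{N/2}$ and $S=\{\theta:|\theta_2|\le s|\theta_1|\}$. Retraining multiplies the model by a positive scalar, so it does not change membership in the cone $S$. Write the perturbation as $\sigma(Z_1,Z_2)$ with $Z_1,Z_2$ standard normal. Bounding the density of $Z_2$ gives
$$P(S)=\Pr\big(|Z_2|\le s|1+Z_1|\big)\le\sqrt{2/\pi}\;s\;\mathbb E|1+Z_1|\le2s.$$
Markov's inequality gives
$$P'(S^c)=\Pr\big(|Z_2|>s|s^{-2}+Z_1|\big)\le\Pr\big(|Z_1|+|Z_2|>1/s\big)\le2s.$$
A common reference must satisfy $1=Q(S)+Q(S^c)\le4se^\varepsilon+2\delta$. ∎

## B Choosing the Depth, Proof of Lemma 1

Write $\bar k=\max\{1,k\}$, $\mathrm{cost}(D)=D+H\mathbf 1\{D<k\}$ and $D_0=\lfloor\sqrt H\rfloor$. If $D_0<k$, then $k>\sqrt H$. Therefore
$$\mathrm{cost}(D_0)\le2\sqrt H\,\bar k.\tag{5}$$
If $H<16R^2$, take $\pi$ and all $\kappa_k$ to be the point mass at $D_0$, and conclude by (5).

**Construction.** Otherwise $p:=R/\sqrt H$ lies in $[e^{-\varepsilon_1},1/4]$. Let $m$ be the least integer with $R^{m+1}\ge H$. Then $m\ge2$ and $4^{m-2}\le R^{m-2}<p^{-2}$, so
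$$m<2+\log_2(1/p)\le1/p.$$
Define levels $D_i=\lfloor R^i\rfloor$ for $1\le i<m$, and $D_m=\lfloor H/R\rfloor\le R^m$. Let $\pi$ give mass $p$ to each level $1,\dots,m$, and mass $1-mp>0$ to level $0$.

Let $i(k)$ be the first $i\ge1$ with $D_i\ge k$, or $m$ if there is none. Under $\kappa_k$, choose level $i(k)$ with probability $1-p$, and otherwise sample from $\pi$.

The ratio $\kappa_k/\pi$ equals $p+(1-p)/p$ at level $i(k)$, and $p$ at all other levels. Both values lie in $[p,1/p]$. These bounds persist if levels of equal depth are merged.

**Expected cost.** There are four contributions.

1. Consider the level $i(k)$. If $k\le D_m$, then either $i(k)=1$ or $R^{i(k)-1}<k$, so the cost is at most $R\bar k$. If $k>D_m$, then $H<Rk$, so the cost is at most $(R+1)k\le\frac54Rk$.
2. Level $0$ has probability at most $p$. By (5), it contributes at most $2R\bar k$.
3. Each level $i\ge1$ is reached through $\pi$ with probability $p^2$. We have $\sum_{i=1}^mD_i\le H/R+\frac43R^{m-1}\le\frac73H/R$. These depths contribute at most $\frac73R$.
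4. At most $k/R$ levels $1\le i<m$ have $D_i<k$, because this forces $iR\le R^i<k$. If also $D_m<k$, then $k>H/R\ge R$. So at most $2k/R$ of the levels $1,\dots,m$ incur the penalty $H$. They contribute at most $p^2H\cdot2k/R=2Rk$.

The total is at most $(\frac54+2+\frac73+2)R\bar k\le8R\bar k$. ∎

## C Guarantees of MIFU, Proof of Theorem 3

### C.1 The surviving noise is unbiased

Fix $u$. Draw in advance independent noise vectors $\xi_{j,r}$ for $1\le j\le J$ and $0\le r\le u$. The vector $\xi_{j,r}$ is used if request $r$ recomputes $\theta^{t_j}$, where $r=0$ stands for training. Realize the depth draws of requests $r<u$ with independent uniform variables. Let $\mathcal G_j$ be generated by these uniforms and by all $\xi_{i,r}$ with $i\le j$.

We claim that, after every request, two objects are $\mathcal G_{j-1}$-measurable: the history up to but excluding the noise at $t_j$, and the label $r$ of the noise in use at $t_j$.

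This is clear after training. Since $t\ge t_J$, a request recomputes $\theta^{t_j}$ exactly when its index is below $t_j$, that is, when $\Phi(t_j)>\Psi^*$. This event depends only on rounds $s<t_j$, and so does the restart point when it occurs. The recomputed part before the noise at $t_j$ uses only vectors $\xi_{i,r}$ with $i<j$. The claim follows by induction on the requests.

Let $\zeta_j$ be the noise in use at $t_j$ after request $u$. By the claim, $\zeta_j$ has law $\mathcal N(0,\sigma^2\mathrm{Id})$ and is independent of $\mathcal G_{j-1}$. Let $\zeta_{J+1}$ be the noise of Step 4. The integer $k$ of request $u$ is $\mathcal G_J$-measurable.

### C.2 Reduction to shifted Gaussians

Let $F=F_{I_u}$. The identity
$$|D_{I_u}|\,\big(F_{I^s}(\theta^s)-F(\theta^s)\big)=\sum_{c\in I^s\setminus I_u}|D_c|\,\big(\theta_c^{s+1}-F_{I^s}(\theta^s)\big)$$
shows that $\|F_{I^s}(\theta^s)-F(\phi)\|\le\Delta^s+B^K\|\theta^s-\phi\|$ for every $\phi$. Iterate this bound over each segment of the history left by Step 3. We obtain
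$$\theta^{t_j}=F^{t_j-t_{j-1}}(\theta^{t_{j-1}})+d_j+\zeta_j\quad(1\le j\le J),\qquad \theta^t=F^{t-t_J}(\theta^{t_J})+d_{J+1},$$
with $\|d_j\|\le\psi_{j-1}(t_j)$ and $\|d_{J+1}\|\le\psi_J(t)$.

After Step 3 we have $\Phi(t)\le\Psi^*$. Indeed, either $t\le T_u$, or the history was rebuilt from some $t_j\le T_u$ and $\Delta^s=0$ for all $s\ge t_j$. Thus $\sum_{j\le J+1}\|d_j\|^2\le\Psi^{*2}$.

Put $z_j=d_j+\zeta_j$. The released model is $\Gamma(t,z_1,\dots,z_{J+1})$, where $\Gamma$ depends only on the remaining clients. For fixed $t$ and independent $\mathcal N(0,\sigma^2\mathrm{Id})$ arguments, $\Gamma$ has law $Q_t$.

### C.3 Certification and accuracy

We use the argument behind fully adaptive Gaussian composition (Smith and Thakurta, 2022; Koskela et al., 2023). We give it in full because the draw of $D$ is interleaved with the Gaussian steps.

Append an independent scalar $\zeta_{J+2}\sim\mathcal N(0,\sigma^2)$ and a scalar $d_{J+2}\ge0$ such that $\sum_{j\le J+2}\|d_j\|^2=\Psi^{*2}$. Set $z_{J+2}=d_{J+2}+\zeta_{J+2}$. Reveal the randomness in the order $\mathcal G_0,\dots,\mathcal G_J,D,\zeta_{J+1},\zeta_{J+2}$. Each $d_j$ is then known before $\zeta_j$.

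Let $\mathbb P$ be the law of the whole experiment, and define
$$\Lambda=\frac1{\sigma^2}\sum_{j=1}^{J+2}\Big(\langle d_j,\zeta_j\rangle+\frac{\|d_j\|^2}2\Big),\qquad d\tilde{\mathbb P}=e^{-\Lambda}\,d\mathbb P,\qquad d\mathbb Q=\frac{\pi(D)}{\kappa_k(D)}\,d\tilde{\mathbb P}.$$
The $j$-th factor of $e^{-\Lambda}$ has conditional mean one, and changes the conditional law of $z_j$ to the centred Gaussian. The factor $\pi/\kappa_k$ has conditional mean one, and changes the conditional law of $D$ to $\pi$.

So the $z_j$ are independent centred Gaussians under both $\tilde{\mathbb P}$ and $\mathbb Q$. Under $\mathbb Q$ they are also independent of $D\sim\pi$, and the released model has law $Q$.

Let $\mu=\Psi^*/\sigma$. Since $\sum_j\|d_j\|^2$ is constant, successive conditioning gives, for every real $s$,
$$\mathbb E_{\mathbb P}\exp\Big(\frac{s}{\sigma^2}\sum_j\langle d_j,\zeta_j\rangle\Big)=e^{s^2\mu^2/2}.$$
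Hence $\Lambda\sim\mathcal N(\mu^2/2,\mu^2)$ under $\mathbb P$. The same computation with $z_j$ shows that $-\Lambda$ has this law under $\mathbb Q$.

For $Z\sim\mathcal N(\mu^2/2,\mu^2)$, the quantity $\mathbb E(1-e^{\varepsilon_0-Z})_+$ equals
$$\sup_S\big[\mathcal N(\mu,1)(S)-e^{\varepsilon_0}\mathcal N(0,1)(S)\big],$$
which is at most $\delta$ by the calibration (1). Using the ratio bounds of Lemma 1, we get for every event $S$
$$\mathbb P(S)-e^\varepsilon\mathbb Q(S)\le\mathbb E_{\mathbb P}\big(1-e^{\varepsilon_0-\Lambda}\big)_+\le\delta,$$
$$\mathbb Q(S)-e^\varepsilon\mathbb P(S)\le\mathbb E_{\mathbb Q}\big(1-e^{\varepsilon_0+\Lambda}\big)_+\le\delta.$$
This proves item 1.

In the same way, $\mathbb P(S)\le e^{\varepsilon_0}\tilde{\mathbb P}(S)+\delta$. Under the premise of Definition 2, a union bound over $t$ gives $\tilde{\mathbb P}(f>\ell)\le(N+1)/N^2$. Therefore $P(f>\ell)\le e(N+1)/N^2+0.05<0.1$, which is item 2.

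### C.4 Cost

If $T_u\ge t_J$, the request uses $D+H\mathbf 1\{D<k\}$ rounds, and Lemma 1 applies.

Otherwise $t_j\le T_u<t_{j+1}$ for some $j<J$, so $k>N/R^{j+1}$. Step 3 then uses at most $N/R^j<Rk$ rounds, and Step 4 uses $D\le H<k$ rounds. This proves item 3.

For a single departing client, $\Phi\le\Psi(\cdot,c)$ gives $T_1\ge T$. The price is therefore at most $8R$. ∎

## D A Loss with Two Hidden Wells, Proof of Theorem 4

After rescaling and translating the losses, assume $\beta=\eta=1$ and $\theta^0=0$. As in classical oracle lower bounds (Nemirovski and Yudin, 1983; Carmon et al., 2020), each query will reveal only one part of a hidden construction.

Write $\theta=(\tau,\nu)$ with $\nu=(x,y,z)$. The coordinate $\tau$ is a clock that selects the map applied to $\nu$. *Stage $n$* is the step from $\theta^n$ to $\theta^{n+1}$.

### D.1 The stages

Set
$$\rho=\sigma N^2,\qquad r=\sigma N^3,\qquad Y_0=4\sigma N^6,\qquad \gamma=r^2/120,$$
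$$\mathcal I_1=\{a+1,\dots,n_0-1\},\qquad\mathcal I_2=\{b,\dots,N-2\},\qquad x_0=\Psi^*B^{-|\mathcal I_1|}.$$
Draw independent uniform *secrets*: $s_n\in[1-1/N,1]$ for $n\in\mathcal I_1$, and $p_n,q_n\in[0,Y_0/4]$ for $n\in\mathcal I_2$. Put
$$X_0=2^L\Psi^*\prod_{n\in\mathcal I_1}s_n,\qquad X=X_0+\sum_{n\in\mathcal I_2}p_n,\qquad Y=Y_0+\sum_{n\in\mathcal I_2}q_n.$$
We have $2^L\Psi^*\ge\sigma N^9$ and $\prod s_n\ge1/e$, so $X_0\ge Y_0$. Both $X$ and $Y$ are at most $\bar X:=2^L\Psi^*+NY_0$. Let $Z=\bar X^2/\Psi^*$ and $A=MZ$. Then $A\ge\bar X+\rho$.

Let $w$ be the odd function that equals $0$ on $[0,Y_0/4]$, equals $1$ on $[Y_0/2,\infty)$, and is affine in between. For the remaining clients and the idle client, the stages $n\le N-2$ act as follows. Coordinates that are not mentioned are unchanged.

| Stage | Map |
|---|---|
| $n<a$ | identity |
| $n=a$ | $x\mapsto x_0,\quad y\mapsto0$ |
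| $n\in\mathcal I_1$ | $x\mapsto Bs_nx$ |
| $n_0\le n<n_0+L$ | $x\mapsto2x$ |
| $n_0+L\le n<b$ | $y\mapsto\operatorname{median}(-Y_0,2y,Y_0)$ |
| $n\in\mathcal I_2$ | $x\mapsto x+p_nw(x),\quad y\mapsto y+q_nw(y)$ |

The *active* client, which will be the client of item 1, uses the same maps with two exceptions. At stage $a$ it sends $x\mapsto(1-M)x_0$. At stage $n_0$ it also sends $z\mapsto z+MZ$.

Every scalar map above has the form $\xi\mapsto\xi+d(\xi)$, where $d$ is $1$-Lipschitz and $|d(0)|\le A$. Let $\tilde d(\xi)$ be the median of $d(\xi)$ and $\pm(3A-|\xi|)_+$. Then $\tilde d$ is $1$-Lipschitz, has compact support, and equals $d$ on $[-A,A]$.

Define $g_n(\nu)$ as the sum of $-\int_0^\xi\tilde d$ over the three coordinates $\xi$. This function is separable, $1$-smooth and bounded, with bounded gradient. Its gradient step performs the prescribed map on every coordinate that lies in $[-A,A]$.

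For the last stage, define
$$\chi(s)=\begin{cases}1,&|s|\le\frac14,\\ \cos^2\big(2\pi(|s|-\frac14)\big),&\frac14\le|s|\le\frac12,\\ 0,&|s|\ge\frac12.\end{cases}$$
Here and below, $\pi$ is the usual constant. The function $\chi$ is $C^1$ and satisfies $|\chi'|\le2\pi$, $\chi'^2\le16\pi^2(1-\chi)$, and $|\chi''|\le8\pi^2$ almost everywhere. With $h=1-\chi$, all clients use
$$g_{N-1}(\nu)=\gamma\;h\Big(\frac{x-X}r\Big)\,h\Big(\frac{|y|-Y}r\Big).$$
The last factor is constant near $y=0$. The Hessian has norm at most $12\pi^2\gamma/r^2<1$ almost everywhere, so $g_{N-1}$ is $1$-smooth.

### D.2 One smooth loss

Let $C\ge\max\{1,\rho,\gamma\}$ bound every $|g_n|$ and $\|\nabla g_n\|$, for both kinds of client and all values of the secrets. Let $v=16C$ and
$$V(\tau)=\begin{cases}v(Nv-\tau)-v^2/2,&\tau\le(N-1)v,\\ (\tau-Nv)^2/2,&\tau\ge(N-1)v.\end{cases}$$
Put $\chi_n(\tau)=\chi(\tau/v-n)$ for $n\le N-2$, and $\chi_{N-1}(\tau)=\chi(\min\{\tau/v-N+1,0\})$. At each $\tau$, at most one $\chi_n$ is nonzero. The loss is
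$$f(\tau,\nu)=V(\tau)+\sum_{n=0}^{N-1}\chi_n(\tau)\,g_n(\nu).$$
The active client's loss is built in the same way from its own $g_n$.

**Lemma 2.** Both losses are $1$-smooth and nonnegative. Moreover, $\{f<\gamma\}\subseteq S_x\cup S_y$, where
$$S_x=\{\theta:|x-X|<r/2\},\qquad S_y=\{\theta:\big||y|-Y\big|<r/2\}.$$

*Proof.* The gradient is locally Lipschitz, so it suffices to bound the Hessian almost everywhere.

For $\tau\ge(N-\frac54)v$, we have $f=V(\tau)+g_{N-1}(\nu)$. This is $1$-smooth and nonnegative, and it is at least $\gamma$ outside $S_x\cup S_y$.

For smaller $\tau$, we have $f\ge\frac34v^2-C\ge\gamma$ and $V''=0$. Evaluate the Hessian form at $(\dot\tau,\dot\nu)$, where $\chi_n$ is the only possibly nonzero weight. Its absolute value is at most
$$\frac{8\pi^2C}{v^2}\dot\tau^2+\frac{8\pi C\sqrt{1-\chi_n}}{v}\,|\dot\tau|\,\|\dot\nu\|+\chi_n\|\dot\nu\|^2.$$
The middle term is at most $16\pi^2C^2\dot\tau^2/v^2+(1-\chi_n)\|\dot\nu\|^2$. Since $24\pi^2<256$, the total is at most $\dot\tau^2+\|\dot\nu\|^2$. ∎

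### D.3 Trajectories

Call a run *typical* if every coordinate of every noise vector is at most $\sigma\sqrt N$ in absolute value. There are at most $N+1$ such vectors. A run is therefore atypical with probability at most $8(N+1)e^{-N/2}\le N^{-2}/10$.

In a typical run, the absolute values of the noise in any one coordinate sum to at most $\rho$. By induction, $|\tau^n-nv|\le\rho<v/4$ for all $n\le N$. Stage $n$ is thus exactly a gradient step on $g_n$, averaged over the clients.

**Lemma 3.** For all values of the secrets and all $t$, $Q_t(f>\rho^2/2)\le N^{-2}$.

*Proof.* Consider a typical run.

Suppose first that $t\le a$ or $t>n_0+L$. Stage $a$ erases all earlier noise in $x$, and no noise enters $\theta^{a+1},\dots,\theta^{n_0+L}$. Thus $x^{n_0+L}=X_0$. From then on $x\ge X_0-\rho\ge Y_0/2$, so each stage $n\in\mathcal I_2$ adds $p_n$. Hence $x^{N-1}$ equals $X$ plus accumulated noise.

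Suppose next that $a<t\le n_0+L$. Then $y^{n_0+L}$ is the $y$-coordinate of the additional noise. Except with probability $0.8N^{-2}$, it has absolute value at least $\sigma/N^2$. Since $2^L\sigma/N^2\ge Y_0$, the next $L$ stages bring $y$ to $\pm Y_0$. From then on $|y|\ge Y_0/2$, so each stage $n\in\mathcal I_2$ adds $q_n$ to $|y|$. Hence $|y^{N-1}|$ equals $Y$ plus accumulated noise.

By separability, the other coordinates of $\nu$ do not affect either argument. Since $\rho<r/4$, the function $g_{N-1}$ vanishes near $\nu^{N-1}$ in both cases. The last stage therefore leaves $\nu$ fixed, and $g_{N-1}$ still vanishes after any noise at round $N$. So $f(\theta^N)=V(\tau^N)\le\rho^2/2$. ∎

We now describe typical training runs that include the departing client.

**Idle client.** After stage $a$, we have $y=0$ until round $b$, and $|y|\le\rho$ from then on. This is inside the region where $w$ vanishes, and outside $S_y$.

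**Active client.** At stage $a$, averaging gives $x=((M-1)x_0+(1-M)x_0)/M=0$. Thus $x=0$ until round $b$, and $|x|\le\rho$ from then on. This is inside the region where $w$ vanishes, and outside $S_x$.

For the active client, the only nonzero increments are $\Delta_c(\theta^a)=x_0$ and $\Delta_c(\theta^{n_0})=Z$. Hence $\Psi(n_0,c)=\Psi^*$, and $\Psi(n,c)\ge\Psi^*+Z$ for $n>n_0$. Its index is $n_0$.

If $E=\emptyset$, then $\alpha\le\Psi$ for every $B\in[1,2]$. Both sides vanish for the idle client, and for $n\le a$. For $a<n\le n_0$, we have $\alpha(n,c)\le B^{n-a-1}x_0=\Psi(n,c)$. For $n>n_0$, we have $\alpha(n,c)\le\sqrt{\bar X^2+Z^2}\le Z+\Psi^*/2$.

### D.4 Finding a well requires visiting its stages

**Lemma 4.** Over the secrets, the training noise and the scheme's randomness, each of the following events has probability at most $2/N$.

1. For the active client, the scheme outputs a point of $S_x$ after fewer than $|\mathcal I_1|+|\mathcal I_2|=N-a-2L-2$ rounds.
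2. For the idle client, the scheme outputs a point of $S_y$ after fewer than $|\mathcal I_2|=N-b-1$ rounds.

*Proof.* For item 1, fix $n\in\mathcal I_1\cup\mathcal I_2$. Call $s_n$ or $p_n$, as appropriate, the secret of stage $n$. Define *modified losses* for all clients by two changes:

- in $g_n$, replace this secret by a fixed admissible value;
- in $g_{N-1}$, replace the factor $h((x-X)/r)$ by $1$.

The modified losses do not depend on the secret of stage $n$.

In a typical run they produce the same training transcript as the true losses. Indeed, at the stages of $\mathcal I_1$ we have $x=0$, and at those of $\mathcal I_2$ we have $|x|\le\rho$. In both cases the $x$-part of the stage potential and its derivative vanish, whatever the secret. The last stage is evaluated outside $S_x$. The true and modified losses also have the same values and gradients at every query that lies outside $S_x$ and has $\chi_n(\tau)=0$.

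Run training and the scheme on the modified losses, with the same randomness, allowing at most $N-1$ queries. Counting the output, this run produces at most $N$ points, all independent of the secret of stage $n$. Given everything except that secret, $X$ is uniform on an interval. Its length is $Y_0/4=rN^3$ if $n\in\mathcal I_2$, and at least $2^L\Psi^*/(eN)\ge rN^3$ if $n\in\mathcal I_1$. So the probability that one of these points lies in $S_x$ is at most $N^{-2}$.

Now suppose that the true run is typical and that the event of item 1 occurs. Each query has at most one nonzero $\chi_n$. There is therefore some $n\in\mathcal I_1\cup\mathcal I_2$ for which $\chi_n$ vanishes at every query. The true run agrees with the $n$-th modified run up to and including its first point in $S_x$. That modified run thus produces a point of $S_x$. A union bound over $n$ gives probability at most $1/N$, and atypical runs add less than $1/N$.

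For item 2, take $n\in\mathcal I_2$, fix the value of $q_n$ in $g_n$, and replace the factor $h((|y|-Y)/r)$ by $1$. The idle client's typical transcript is unchanged, because $|y|\le\rho$ throughout. Given everything except $q_n$, the value $Y$ is uniform on an interval of length $rN^3$. The same argument then applies. ∎

### D.5 Conclusion of the proof

Fix the secrets, and let $P_{\rm act}$ and $P_{\rm idle}$ be the two output laws. Since $\rho^2/2<\gamma$, accuracy and Lemmas 2 and 3 give
$$P_{\rm act}(S_x)+P_{\rm act}(S_y)\ge0.9.$$
The two instances have the same remaining clients, and hence the same reference. Passing through this reference, as Sarmasarkar et al. (2026) do for auditing, gives
$$P_{\rm act}(S_y)\le e^{2\varepsilon}P_{\rm idle}(S_y)+(1+e^\varepsilon)\delta\le e^{2\varepsilon}P_{\rm idle}(S_y)+0.1.$$
Now average over the secrets. Either $\mathbb E\,P_{\rm act}(S_x)\ge\frac12$, or $\mathbb E\,P_{\rm idle}(S_y)\ge0.3\,e^{-2\varepsilon}$. By Lemma 4, the probability bound on the number of rounds in item 1 or in item 2 of the theorem holds on average over the secrets. It therefore holds for some fixed value of them. ∎

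## E The Optimal Price, Proof of Theorem 5

**Upper bound.** Since $\varepsilon_0<1$, equation (3) gives $R\le\max\{4,eR_*\}$. Theorem 3 then yields $C^*\le8R\le22R_*+32$.

**Lower bound.** Let $q=\lfloor R_*/2\rfloor$. The claim is trivial if $q<4$, so assume $q\ge4$. Put
$$k_0=\max\{\lceil e^{2\varepsilon}q\rceil,L\},\qquad k_i=k_0q^i.$$

We first check that $k_{J+1}\le N$. On the one hand,
$$\lceil e^{2\varepsilon}q\rceil\,q^{J+1}\le2e^{2\varepsilon}(R_*/2)^{J+2}\le N.$$
On the other hand, the inequality of arithmetic and geometric means and $N\ge2^{20}$ give
$$N^{1/(J+2)}\,2^{J+2}\ge4^{\sqrt{\log_2N}}\ge2L.$$
Since $q\le N^{1/(J+2)}/2$, it follows that
$$Lq^{J+1}\le\frac{2LN}{N^{1/(J+2)}\,2^{J+2}}\le N.$$

The $J+1$ open intervals $(N-k_{i+1},N-k_i)$, for $0\le i\le J$, are disjoint. One of them therefore contains no noisy round. Write $k$ for its $k_i$, and apply Theorem 4 with
$$a=N-qk,\qquad b=N-k,\qquad n_0=b-2L.$$
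We have $a<n_0$ because $k\ge L$ and $q\ge4$.

In case 1 of that theorem, $\mathbb E\max\{1,N-T\}\le k+2L+1\le4k$. The expected number of rounds is at least
$$\tfrac12(qk-2L-2)-2\ge\tfrac12(q-4)k-2.$$
The price is thus at least $q/8-1$.

In case 2, $T=N$. The price is at least $\frac14e^{-2\varepsilon}(k-1)-2\ge q/4-3$.

In both cases the price is at least $q/8-3\ge R_*/16-4$. ∎
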